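# Recovering Planted r-Colorable Graphs up to a Bounded Number of Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

Louis, Paul and Raghavendra (COLT 2025) showed that an arbitrary $r$-colorable graph on $k\ge c_\delta r\sqrt{n/p}$ vertices, hidden in $G(n,p)$, can be located up to $\delta k$ misclassified vertices. We ask how small this error can be. Our model contains both of theirs:

- An arbitrary $r$-colorable graph is placed on a set $S$ of $k$ vertices.
- Every pair not inside $S$ becomes an edge with probability $p$.
- An adversary adds any edges not inside $S$. At each vertex outside $S$, it also deletes up to $\beta$ edges leading to $S$.

For fixed $r,p$ and $\eta>0$, equal color classes, $k=\Omega(\sqrt n)$ and $\beta\le(1-\eta)pk/r$, we give a polynomial-time algorithm that misclassifies only $O(1)$ vertices. More generally, under an explicit size condition, the error is $O(d\,r^{1+1/d}/p)$ in time $n^{O(d)}$. At $d=\lceil\ln r\rceil$ this matches our information-theoretic lower bound of $\Omega(r\log r/p)$. The budget $pk/r$ is sharp at $p=1/2$ under the Planted Clique Hypothesis.

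With an unlimited budget and arbitrary class sizes, the algorithm keeps the earlier guarantee and reduces the number of false positives to $O(r(r+\log np)/p)$. We also show that for fixed $r$ and $p$, the earlier guarantee extends to all $K_{r+1}$-free planted graphs.

**Keywords:** Planted Graphs, Graph Coloring, Semirandom Models, Sum-of-Squares, Minimax Error, Exact Recovery

## 1. Introduction

The planted clique problem (Jerrum, 1992) asks for a clique, or equivalently an independent set, of size $k$ hidden in a random graph. Efficient algorithms are known for $k=\Omega(\sqrt n)$ (Alon et al., 1998), also against a monotone adversary (Feige and Krauthgamer, 2000). These algorithms return the planted set exactly. Once most of an independent set is known, counting neighbors in it identifies the rest.

Louis, Paul and Raghavendra (2025), henceforth LPR, replaced the independent set by an arbitrary $r$-colorable graph on a set $S$. For $k\ge c_\delta r\sqrt{n/p}$, their semidefinite program (SDP) yields a set $T$ with $|T\cap S|\ge(1-\delta)k$ and $|T|\le(1+\delta)k$. Here counting neighbors no longer finishes the job, because the coloring is unknown and is NP-hard to find for $r\ge3$. Even after tuning the rounding threshold, their analysis leaves $O(r\sqrt{n/p})$ errors. They remove these errors only for regular bipartite planted graphs with $k=\Omega(\sqrt n/p^3)$.

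This leaves a question. *Is an error of order $\sqrt n$ the price of an arbitrary planted graph, or can nearly every vertex be classified correctly?*

We show that for fixed $r$ and $p$ the error can be made constant, whatever the edges between the color classes are. This requires that the classes be large, and that the adversary be unable to disconnect a whole class from the outside. We show that neither requirement can be dropped. When they fail, we still improve the theorem of LPR, in particular by reducing the false positives from $O(\sqrt n)$ to an optimal $O(\log n)$.

### 1.1. Models and Notation

**Definition 1 (Budgeted Semirandom Model).** *Given $n,k,r,p,\beta$, a graph $G=(V,E)$ on $n$ vertices is produced as follows.*

1. *Fix $S\subseteq V$ with $|S|=k$, and let $W=V\setminus S$.*
2. *Place on $S$ any graph $G_S$ that has a proper coloring with classes $S_1,\dots,S_r$. Let $k_l=|S_l|$.*
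3. *Make every pair not contained in $S$ an edge independently with probability $p$. Call the resulting graph $G_0$.*
4. *An adversary sees $G_0$ and adds any edges not contained in $S$. For each $u\in W$, it may also delete up to $\beta$ edges between $u$ and $S$.*

The case $\beta=0$ contains the random planted model of LPR. The case $\beta=k$ is their semirandom model, in which the cut between $S$ and $W$ is arbitrary. Our algorithm is given $k,r,p,\beta$, but not the class sizes.

**Notation.** We assume $\ln n/n\le p\le 1/2$. "With high probability" (w.h.p.) means with probability $1-O(1/n)$. The *error* of an estimate $T$ is $|T\triangle S|$, and the vertices of $T\setminus S$ are its *false positives*. We write $x(U)=\sum_{i\in U}x_i$.

Let $A$ be the adjacency matrix of $G_0$. For a pair $\{i,j\}$ not contained in $S$, put $b_{ij}=1-A_{ij}/p$. These variables are independent and centered, and
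$$|b_{ij}|\le 1/p,\qquad \mathbb E|b_{ij}|^q\le p^{1-q}\quad(q\ge2).\tag{1}$$
For $Z\subseteq W$, let $B_Z$ be the matrix $(b_{ij})_{i,j\in Z}$ with zero diagonal.

### 1.2. Our Results

**Benchmarks.** The lower bound of Kothari et al. (2023) indicates that the order $r\sqrt n$ of the planted size cannot be lowered. The main quantity left to improve is therefore the error. We show below that error zero is impossible in general, so the natural target is an error that does not grow with $n$.

**Recovering Planted r-Colorable Graphs.** Our algorithm has an integer parameter $d\ge1$. For an absolute constant $C_0$, let
$$\theta=C_0\Big((1-p)^d\sqrt{n/p}+2d\sqrt{\ln n}/p\Big).\tag{2}$$
For $d=1$ this is $O(\sqrt{n/p})$.

**Theorem 2 (Informal Version of Theorem 8).** *There is an algorithm running in time $n^{O(d)}$ whose output $T$ satisfies the following w.h.p.*

*(a) For every $\beta$ and every planted graph,*
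$$|T\triangle S|\le4r\theta\qquad\text{and}\qquad|T\setminus S|=O\big(r(r+\log np)/p\big).$$

*(b) Suppose that every class has at least $k/(2r)$ vertices, that $\beta\le pk/(8r)$, and that $k\ge\max\{8r\theta,\ 4r^2(256/p)^{2d}\ln n\}$. Then*
$$|T\triangle S|=O\big(d\,r^{1+1/d}/p\big).$$

*(c) Fix $r,p$ and $c,\eta>0$. If the classes are equal, $k\ge c\sqrt n$ and $\beta\le(1-\eta)pk/r$, then $|T\triangle S|=O(1)$ for a suitable constant $d$.*

**Remark 3.** With $d=1$, part (a) contains the theorem of LPR up to the value of the constant. For fixed $p$ and a larger constant $d$, it gives error $\delta k$ whenever $k\ge cr\sqrt n$, for arbitrarily small fixed $c,\delta>0$. With $d=1$, part (b) gives error $O(r^2/p)$ at the size $k=\Omega(r\sqrt{n/p})$ used by LPR, provided $r=O(\sqrt{np^3}/\log n)$. With $d=\lceil\ln r\rceil$, its error bound is $O(r\log r/p)$.

**Theorem 4 (Informal Version of Propositions 17–19).** *The following hold even for equal classes.*

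1. *With no adversary, every estimator has worst-case error $\Omega(r\log r/p)$, provided $r\ge(1-p)^{-2}$.*
2. *For $p=1/2$ and $\beta\ge(1+\eta)pk/r$, the Planted Clique Hypothesis rules out error $n^{1/2-\Omega(1)}$ in polynomial time.*
3. *For $\beta=k$, an estimator that finds half of $S$ must incur $\Omega(r\log(np)/p)$ false positives.*

So part (b) attains the minimax error when $d=\lceil\ln r\rceil$, and the budget in part (c) is sharp. The false-positive bound in part (a) is optimal for $r=O(\log np)$.

**Remark 5.** An error of $O(1)$ gives a polynomial-size list containing $S$ itself. For $r=2$ we then recover $S$ exactly whenever it is the only $k$-set inducing a bipartite graph. For fixed $r,p$ and $\beta=0$, exact recovery also follows if $G_S$ contains $C\log n$ disjoint copies of $K_r$, where $C=C(r,p)$. See Corollary 9.

**Beyond Colorable Graphs.** LPR ask which other planted structures can be recovered. We prove the following in Appendix C.

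**Theorem 6.** *In Definition 1, let $\beta=k$ and let $G_S$ be any $K_{r+1}$-free graph. If $np^r\ge r^2\ln n$, an algorithm running in time $n^{O(r)}$ achieves $|T\triangle S|=O(\sqrt{n/p^r})$ w.h.p.*

For fixed $p$, this answers their question for hereditary classes in their semirandom model. A class of bounded clique number can be recovered up to error $\delta k$ once $k\ge C\sqrt n$, where $C$ depends on the class, $p$ and $\delta$. Any other hereditary class contains $K_k$, which the adversary hides by making $G$ complete.

| | LPR | This paper |
|---|---|---|
| Error, random cut and balanced classes | $O(r\sqrt{n/p})$ | $O(d\,r^{1+1/d}/p)$, for $k$ as in Theorem 2(b) |
| False positives, arbitrary cut | $O(r\sqrt{n/p})$ | $O(r(r+\log np)/p)$ |
| Size for error $\delta k$, fixed $p$ | $cr\sqrt n$, large $c$ | $cr\sqrt n$, any $c>0$ |
| Size for exact recovery, regular bipartite $G_S$ | $O(\sqrt n/p^3)$ | $O(\sqrt{n/p}+p^{-2}\log n+p^{-3})$ |
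| Planted graphs for error $\delta k$, fixed $r,p$ | $r$-colorable | $K_{r+1}$-free |

**Remark 7.** Some gaps remain. The second size condition in Theorem 2(b) dominates the first when $p$ is below about $n^{-1/3}$, even for $d=1$ and fixed $r$. We do not know whether it is needed, nor whether the $r^2$ term in part (a) is. For growing $r$, our algorithm needs time $n^{O(\log r)}$ to attain the minimax error.

## 2. Overview and Discussion

### 2.1. Proof Overview

We describe the case $d=1$, $\beta=0$, with classes of size $s=k/r$.

**Large Independent Sets Barely Leave S.** Let $I$ be an independent set of size $s$ with $t$ vertices in $W$. For $u\in W$, consider the vector $\mathbf b_u=(b_{uj})_{j\in S}$. The sum of these vectors over $u\in I\cap W$ equals $t$ in each of the $s-t$ coordinates of $I\cap S$. The vectors are also nearly orthogonal. Hence
$$(s-t)\,t^2\le\Big\|\sum_{u\in I\cap W}\mathbf b_u\Big\|^2\lesssim t\,\frac kp+t^2\,\frac{\sqrt{k\log n}}p .$$
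The randomness inside $W$ gives $t\le\theta\le s/2$. If $s\gg\sqrt{k\log n}/p$, it follows that $t=O(r/p)$. This argument has a constant-degree sum-of-squares proof, so it applies to SDP solutions as well. Using $2d$-th powers in place of squares improves $r$ to $d\,r^{1/d}$.

**A Relaxation with Prices.** The relaxation of LPR cannot use this bound, because its colors need not be large. If $G_S$ has no edges, one color covers $S$ and a second collects mass of order $\sqrt{n/p}$ from $W$.

We keep a separate relaxation for each size $s$. An independent set of size $s$ earns $s$ and pays $2f(s)$, where $f(s)$ is the bound we can certify on its intersection with $W$. The objective is then at most $x(S)-x(W)$, where $x$ records how much each vertex is covered. Comparing with the planted coloring gives $\|x-\mathbf 1_S\|_1\le2\sum_lf(k_l)$. The algorithm never has to find a coloring.

**False Positives under an Arbitrary Cut.** If $m$ vertices of $W$ survive rounding, they carry a nonnegative positive semidefinite (PSD) matrix that vanishes on edges and has entry sum at least $m^2/(4r)$. We bound such sums on all subsets of $W$ at once, and this bounds $m$.

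### 2.2. Comparison to closely related works

**Vertex-Based Relaxations.** From LPR we take the plan of bounding the SDP mass on $W$ and then rounding by a threshold. Kothari et al. (2026) extend that plan to hypergraphs using sum-of-squares, again with a guarantee of the form $(1\pm\delta)k$. Neither analysis uses the randomness of the cut.

**Biclique Certificates.** The use of sum-of-squares certificates against unbalanced bicliques in a random cut is due to Buhai et al. (2023), who list-decode a single semirandom clique. Proposition 15 is a certificate of this kind. Our version tolerates deletions up to the sharp budget and has the dependence on $p$ needed for the minimax rate.

**Conditioning and Clean-Up.** The factor $(1-p)^d$ in (2) comes from the neighborhood reduction of Alon et al. (1998) and Feige and Krauthgamer (2003). The test in Corollary 9 extends the matching test used by Ghoshal et al. (2019) and Kumar et al. (2022).

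**Planted Bipartite Graphs.** Kumar et al. (2022) recover dense regular bipartite graphs exactly. Louis and Vora (2026), building on Błasiok et al. (2024), handle arbitrary roughly balanced bipartite graphs for $k=\Omega(\sqrt{n\log n})$. Their model has a random cut and an arbitrary graph on $W$, so it is incomparable with Definition 1.

### 2.3. Other related works

**Adversaries.** Feige and Kilian (2001) introduced the model for planted independent sets in which the graph on $W$ is arbitrary. Per-vertex restrictions on an adversary appear in the work of Ames and Vavasis (2011) on planted cliques.

**General Planted Subgraphs.** Huleihel (2026) studies recovery of general subgraphs planted in a random graph.

**Tools.** Our use of Grothendieck's inequality in Lemma 16 follows Guédon and Vershynin (2016). The recursion in Appendix C is a sum-of-squares form of the usual way of finding cliques in pseudorandom graphs (Krivelevich and Sudakov, 2006).

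## Appendix A. Recovering Planted r-Colorable Subgraphs

**Pseudo-measures.** Fix $s\in[k]$. The *axioms of size $s$* are the polynomials
$$y_i^2-y_i\quad(i\in V),\qquad y_iy_j\quad(\{i,j\}\in E),\qquad\sum_{i\in V}y_i-s .$$
We write $g\preceq h$ *in degree $D$* if $h-g$ is a sum of squares and of polynomial multiples of axioms, each term having degree at most $D$. Two inequalities $g\succeq0$ and $h\succeq0$ may be multiplied, and their degrees add. Equalities between polynomials in $y$ are understood modulo the axioms.

A *pseudo-measure* of size $s$ and degree $D$ is a linear functional $\mu$ on polynomials of degree at most $D$ that is nonnegative on squares and vanishes on multiples of the axioms. We do not require $\mu(1)=1$. If $g\preceq h$ in degree $D$, then $\mu(g)\le\mu(h)$.

For a set or tuple $R$, let $y_R=\prod_{i\in R}y_i$. Then $y_R=y_R^2\succeq0$. Let $t_Z=\sum_{u\in Z}y_u$ and $t=t_W$.

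**Prices.** Fix $d\ge1$ and $\varepsilon\in(0,1)$. With $\theta$ as in (2), set
$$s_0=\max\left\{\frac{\theta+\beta/p}{1-\varepsilon},\ \Big(\frac{64}{\varepsilon^2p}\Big)^d\sqrt{k\ln n}\right\},$$
$$f(s)=\begin{cases}\theta&\text{if }s<s_0,\\[2pt]\min\Big\{\theta,\ \dfrac{64d}{\varepsilon^2p}\Big(\dfrac ks\Big)^{1/d}\Big\}&\text{if }s\ge s_0.\end{cases}$$

> **Priced Coloring SDP.** The variables are pseudo-measures $\mu_1,\dots,\mu_k$ of degree $6d+4$, where $\mu_s$ has size $s$.
> $$\max\ \sum_{s=1}^k\big(s-2f(s)\big)\mu_s(1)$$
> $$\text{subject to}\qquad x_i:=\sum_s\mu_s(y_i)\le1\quad(i\in V),\qquad\sum_s\mu_s(1)\le r .$$
>
> **Recovery Algorithm.** Solve the SDP and return $T=\{i\in V:x_i\ge1/2\}$.

The SDP has size $n^{O(d)}$ and a bounded feasible region. As usual, we treat it as solved exactly. The certificates below have coefficients of magnitude at most $2^{n^{O(d)}}$, so $n^{O(d)}$ bits of accuracy suffice.

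**Theorem 8 (Formal Version of Theorem 2).** *With high probability over $G_0$, for every action of the adversary in Definition 1, the Recovery Algorithm returns a set $T$ such that*
$$|T\triangle S|\le4\sum_{l=1}^r\min\{k_l,f(k_l)\}\tag{3}$$
*and, for an absolute constant $C$,*
$$|T\setminus S|\le C\,r\big(r+\ln(np)\big)/p.\tag{4}$$

Theorem 2(a) follows from $f\le\theta$. For part (b), take $\varepsilon=1/2$. The hypotheses then give $s_0\le k/(2r)$. For part (c), take $\varepsilon=\eta/2$ and a constant $d$ for which $\theta\le\eta k/(2r)$ when $n$ is large. Then $s_0\le k/r$ for large $n$.

**Corollary 9 (Exact Recovery).** *Let $\Delta\ge1$ be a known upper bound on the right side of (3). The following hold w.h.p.*

1. *In time $n^{O(d+\Delta)}$ one can list $n^{O(\Delta)}$ sets, one of which is $S$. If $r=2$ and $S$ is the only $k$-set inducing a bipartite graph, one can find $S$ in the same time.*
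2. *If $G_S$ contains $\nu\ge16(\Delta+\beta+\ln n)/p^r$ vertex-disjoint copies of $K_r$, one can find $S$ in time $n^{O(d+r)}$.*

A regular bipartite graph of positive degree has equal sides and a perfect matching. Part 2 with $d=1$, $\beta=0$ and $\Delta=O(1/p)$ therefore gives the fourth row of the table.

We use three standard inequalities.

**Fact 10.** *Let $z>0$. All implied constants are absolute.*

1. *(Bernstein.) A sum of independent centered variables, each at most $M$ in absolute value and with total variance at most $v$, exceeds $\sqrt{2vz}+Mz$ with probability at most $e^{-z}$.*
2. *(Talagrand's inequality; Klein and Rio, 2005.) Let $Y$ be the supremum of countably many such sums $\sum_ig_i(\xi_i)$, all formed from the same independent variables $\xi_i$ and obeying the same bounds $M,v$. Then $Y\le2\mathbb EY+O(\sqrt{vz}+Mz)$ with probability at least $1-e^{-z}$.*
3. *(Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13.) Consider a symmetric $N\times N$ matrix with independent centered entries, of variance at most $\sigma^2$ and absolute value at most $M$. Its norm is at most $5\sigma\sqrt N+O(M\sqrt z)$ with probability at least $1-Ne^{-z}$.*

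We begin with the value of the planted solution.

**Lemma 11.** *The optimum of the SDP satisfies $\mathsf{opt}\ge k-\sum_l\min\{k_l,2f(k_l)\}$.*

**Proof.** Keep the classes with $k_l>2f(k_l)$. Let $\mu_s(g)$ be the sum of $g(\mathbf 1_{S_l})$ over the kept classes of size $s$. These classes are disjoint independent sets of $G$, and there are at most $r$ of them, so the solution is feasible. Its value is $\sum_l\max\{k_l-2f(k_l),0\}$. ∎

The next four statements show that $t\preceq f(s)$ under the axioms of size $s$. The first one fixes the constant $C_0$.

**Lemma 12.** *Let $q\ge1$ be an integer. With high probability, the following holds for every $R\subseteq W$ with $|R|\le q$. Let $Z$ be the set of vertices of $W\setminus R$ adjacent in $G_0$ to all of $R$, or the set of those adjacent to none of $R$. Put $\pi=p$ in the first case and $\pi=1-p$ in the second. Then*
$$q+1+\|B_Z\|\le C_0\Big(\sqrt{\pi^{|R|}n/p}+q\sqrt{\ln n}/p\Big).$$

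**Proof.** The set $Z$ is determined by the pairs that meet $R$. By Bernstein's inequality, $|Z|\le2\pi^{|R|}n+O(q\ln n)$ except with probability $n^{-q-1}$. Conditioned on $Z$, the entries of $B_Z$ keep their distribution. So Fact 10(3) gives $\|B_Z\|\le5\sqrt{|Z|/p}+O(\sqrt{q\ln n}/p)$ except with probability $n^{-q-1}$. Take a union bound over the at most $2n^q$ sets $R$. ∎

**Lemma 13.** *On the event of Lemma 12 with $q=2d$, we have $t\preceq\theta$ in degree $4d+2$.*

**Proof.** We prove by downward induction on $|R|$ that $y_R(\theta-t)\succeq0$ for all $R\subseteq W$ with $|R|\le2d$. The case $R=\emptyset$ is the lemma.

Let $|R|=2d$, and let $Z$ be the set of its common non-neighbors from Lemma 12. Put $\lambda=\theta-2d\ge1+\|B_Z\|$, and let $\mathbf y=(y_u)_{u\in Z}$. Every edge of $G_0$ inside $W$ is an edge of $G$, so
$$t_Z^2=\mathbf y^{\mathsf T}(I+B_Z)\mathbf y\preceq\lambda t_Z .$$
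Hence $\lambda(\lambda-t_Z)=(\lambda-t_Z)^2+(\lambda t_Z-t_Z^2)\succeq0$ in degree 2. The axioms also give $y_Rt=y_R(2d+t_Z)$. Therefore $y_R(\theta-t)=y_R(\lambda-t_Z)\succeq0$ in degree $4d+2$.

Now let $|R|=m<2d$. Since $y_R(t-m)=\sum_{u\in W\setminus R}y_{R\cup\{u\}}$, we have
$$(\theta-m)\,y_R(\theta-t)=\big(y_R(\theta-t)\big)^2+\sum_{u\in W\setminus R}y_{R\cup\{u\}}(\theta-t)\succeq0 .$$
As $\theta>m$, this completes the induction within the same degree. ∎

We now use the cut. Define
$$L_j=\sum_{u\in W}b_{uj}y_u\quad(j\in S),\qquad Q=\sum_{j\in S}L_j^{2d},$$
$$a=\frac{2d}p,\qquad\tau=\frac{\sqrt{8dk\ln n}}{p^d}+\frac{8d\ln n}{p^{2d}} .$$

**Lemma 14.** *With high probability, $Q\preceq P(t)$ in degree $4d$, where*
$$P(\xi)=\sum_{m=1}^{2d}\binom{2d}m\big(k\,\mathbf 1[m\le d]+\tau\big)\,a^{2d-m}\xi^m .$$

**Proof.** Expand $Q=\sum_{\mathbf u\in W^{2d}}c_{\mathbf u}y_{\mathbf u}$, where $c_{\mathbf u}=\sum_{j\in S}\prod_{i=1}^{2d}b_{u_ij}$. Suppose $\mathbf u$ has $m$ distinct entries. If some entry occurs exactly once, which must happen when $m>d$, then $\mathbb Ec_{\mathbf u}=0$. Otherwise (1) gives $\mathbb Ec_{\mathbf u}\le kp^{m-2d}$.

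The $k$ summands of $c_{\mathbf u}$ are independent. By (1), each has second moment at most $p^{m-4d}$ and differs from its mean by at most $2p^{-2d}$. Apply Bernstein's inequality with $z=4d\ln n$, and take a union bound over the at most $n^{2d}$ tuples. With high probability, every $\mathbf u$ satisfies
$$c_{\mathbf u}-\mathbb Ec_{\mathbf u}\le\sqrt{8dk\ln n}\;p^{m/2-2d}+8d\,p^{-2d}\ln n\le\tau p^{m-2d}.$$
Since $y_{\mathbf u}\succeq0$, we may replace $c_{\mathbf u}$ by its upper bound $(k\mathbf 1[m\le d]+\tau)p^{m-2d}$.

Group the tuples by the partition of $[2d]$ that records which entries are equal. For a partition with $m$ blocks, the sum of the $y_{\mathbf u}$ equals the sum over injective $m$-tuples, which is $\preceq t^m$. There are at most $\binom{2d}m(2d)^{2d-m}$ such partitions: choose the least element of each block, then assign the other elements. Summing over $m$ gives $P(t)$. ∎

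**Proposition 15.** *On the events of Lemmas 13 and 14, for every $s\in[k]$, the axioms of size $s$ give $t\preceq f(s)$ in degree $6d+4$.*

**Proof.** By Lemma 13, it suffices to take $s\ge s_0$ and prove $t\preceq2h$, where
$$h=16a\,\varepsilon^{-2}(k/s)^{1/d}.$$

*Step 1: a lower bound on $Q$.* Let $F$ be the set of pairs $(u,j)\in W\times S$ that are edges of $G_0$ but not of $G$. Each $u$ lies in at most $\beta$ of them, and $y_u-y_uy_j=(y_u-y_uy_j)^2\succeq0$. Using $\sum_{j\in S}y_j=s-t$, we get
$$\sum_{j\in S}y_jL_j=t(s-t)-\frac1p\sum_{(u,j)\in F}y_uy_j\succeq t\Big(s-t-\frac\beta p\Big)\succeq\varepsilon st.\tag{5}$$
The last step uses Lemma 13 and $s-\theta-\beta/p\ge\varepsilon s$. The degree of (5) is $4d+4$.

By convexity, the binary form $\zeta^{2d}-2d\,\xi^{2d-1}\zeta+(2d-1)\xi^{2d}$ is nonnegative, so it is a sum of squares. Substitute $\zeta=L_j$ and $\xi=\varepsilon t$, multiply by $y_j$, and sum over $j\in S$. Together with $1-y_j\succeq0$, this gives
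$$Q\succeq\sum_{j\in S}y_jL_j^{2d}\succeq2d(\varepsilon t)^{2d-1}\sum_{j\in S}y_jL_j-(2d-1)(\varepsilon t)^{2d}(s-t).$$
We have $t^{2d-1}=t\,(t^{d-1})^2\succeq0$ in degree $2d$. Applying (5) and $s-t\preceq s$ yields $Q\succeq s(\varepsilon t)^{2d}$. By Lemma 14,
$$s(\varepsilon t)^{2d}\preceq P(t)\qquad\text{in degree }6d+4.\tag{6}$$

*Step 2: the size of $P$.* Put $\Gamma=(64/(\varepsilon^2p))^d$. From $s\ge\Gamma\sqrt{k\ln n}$ and $k\ge s$, we also get $s\ge\Gamma^2\ln n$. Hence
$$4^d\tau\le s\varepsilon^{2d}\big(\sqrt{8d}\,16^{-d}+8d\,1024^{-d}\big)\le\tfrac14s\varepsilon^{2d}.$$
The choice of $h$ gives $4^dk(a/h)^d=4^{-d}s\varepsilon^{2d}$. Since $h\ge a$, every real $\xi\ge h$ satisfies
$$P(\xi)\le4^d\big(k(a\xi)^d+\tau\xi^{2d}\big)\le\tfrac12s(\varepsilon\xi)^{2d}.\tag{7}$$

*Step 3: a linear bound.* Consider the univariate polynomial
$$g(\xi)=2h-\xi+\frac{2h}{s(\varepsilon h)^{2d}}\Big(s(\varepsilon\xi)^{2d}-P(\xi)\Big).$$
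For $\xi\ge h$, its last term is at least $h(\xi/h)^{2d}\ge\xi$ by (7). For $0\le\xi\le h$, we have $P(\xi)\le P(h)\le\frac12s(\varepsilon h)^{2d}$, so its last term is at least $-h$. Thus $g\ge0$ on $[0,\infty)$.

Such a polynomial can be written as $\sigma_0(\xi)+\xi\sigma_1(\xi)$, where $\sigma_0,\sigma_1$ are sums of squares and both terms have degree at most $2d$. Since $t\succeq0$, we get $g(t)\succeq0$. Combining this with (6) gives $t\preceq2h$. ∎

The last lemma controls false positives without using the cut.

**Lemma 16.** *There is an absolute constant $C_1$ for which the following holds w.h.p. For every $U\subseteq W$ of size $m\ge1$, and every PSD matrix $X\in[0,1]^{U\times U}$ that vanishes on the edges of $G_0$,*
$$\sum_{i,j\in U}X_{ij}\le\Lambda_m:=C_1\Big(\frac{m^{3/2}}{\sqrt p}+\frac{m\ln(en/m)}p\Big).$$

**Proof.** Fix $U$. Let $Y$ be the supremum of $\langle B_U,X\rangle$ over all PSD matrices $X\in[0,1]^{U\times U}$ with entry sum at most $\Lambda_m$. This family does not depend on $G_0$, and we may pass to a countable dense subfamily.

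By Grothendieck's inequality, $Y\le2\max\sigma^{\mathsf T}B_U\sigma'$, where $\sigma,\sigma'$ range over $\{\pm1\}^U$. Each of these $4^m$ sums has variance at most $2m^2/p$ and independent terms bounded by $2/p$. Bernstein's inequality, a union bound and integration of the tail give
$$\mathbb EY=O\big(m^{3/2}/\sqrt p+m/p\big).$$

For $X$ in the family, $\langle B_U,X\rangle=\sum_{i<j}2X_{ij}b_{ij}$ has terms bounded by $2/p$. Its variance is at most $2\Lambda_m/p$, because $X_{ij}^2\le X_{ij}$. Apply Fact 10(2) with $z=3m\ln(en/m)$. Except with probability $e^{-z}$, we get $Y=O(\Lambda_m/\sqrt{C_1})$, which is less than $\Lambda_m/2$ for large $C_1$.

Suppose some $X$ violates the lemma on $U$. Scale it down to have entry sum $\Lambda_m$. Since $b_{ij}=1$ on non-edges, this gives $Y\ge\Lambda_m-m\ge\Lambda_m/2$. So the total failure probability is at most
$$\sum_{m=1}^n\binom nm\Big(\frac{en}m\Big)^{-3m}\le\sum_{m=1}^n\Big(\frac{en}m\Big)^{-2m}\le\frac1n .\qquad∎$$

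**Proof of Theorem 8.** Assume the events of Lemmas 13, 14 and 16, which depend only on $G_0$. Take an optimal solution. The size axioms give $x(V)=\sum_ss\,\mu_s(1)$, and Proposition 15 gives $x(W)\le\sum_sf(s)\mu_s(1)$. Thus $\mathsf{opt}\le x(V)-2x(W)$. Since $0\le x_i\le1$, Lemma 11 yields
$$\|x-\mathbf 1_S\|_1=k-x(V)+2x(W)\le k-\mathsf{opt}\le\sum_l\min\{k_l,2f(k_l)\}.$$
Each vertex of $T\triangle S$ contributes at least $1/2$ to the left side. This proves (3).

For (4), let $U=T\cap W$ and $m=|U|$. We may assume $m\ge1/p$. Put $\mu=\sum_s\mu_s$ and $X_{ij}=\mu(y_iy_j)$ for $i,j\in U$. This matrix is PSD, vanishes on edges, and satisfies $0\le X_{ij}\le x_i\le1$. By Cauchy–Schwarz and Lemma 16,
$$m^2/4\le\mu(t_U)^2\le\mu(1)\,\mu(t_U^2)\le r\Lambda_m .$$
Since $\ln(en/m)\le1+\ln(np)$, we obtain
$$m\le4C_1r\Big(\sqrt{m/p}+\frac{1+\ln(np)}p\Big),$$
which implies (4). ∎

**Proof of Corollary 9.** For part 1, list all $k$-sets within distance $\Delta$ of $T$. When $r=2$, test each one for bipartiteness.

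For part 2, let $\phi(v)$ be the maximum total weight of a fractional packing of $r$-cliques in $G[N(v)\cap T]$, where each vertex carries weight at most 1. This is a linear program of size $n^{O(r)}$. We return $\{v:\phi(v)\le\Delta\}$.

Let $v\in S$. Since $G_S$ is $K_{r+1}$-free, every $r$-clique in $N(v)\cap T$ meets $T\setminus S$. Hence $\phi(v)\le\Delta$.

Let $v\in W$. The number of the $\nu$ given cliques that lie in its $G_0$-neighborhood is $\mathrm{Bin}(\nu,p^r)$. This is at least $\nu p^r/2$ except with probability $e^{-\nu p^r/8}\le n^{-2}$. Deletions spoil at most $\beta$ of these cliques, and at most $\Delta$ of them are not contained in $T$. Hence $\phi(v)\ge\nu p^r/2-\beta-\Delta>\Delta$. A union bound over $v$ finishes the proof. ∎

## Appendix B. Lower Bounds

Throughout this appendix, $n\to\infty$, $r$ divides $k$, and $s=k/r$. Propositions 17 and 19 assume
$$(\ln n)^7/n\le p\le1/2,\qquad r\sqrt{n/p}\le k\le n/2.\tag{8}$$
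In particular, $r\le\sqrt{np}/2$.

**Proposition 17.** *Assume (8) and $r\ge(1-p)^{-2}$. Let*
$$a=\Big\lfloor\frac{\ln r}{2\ln(1/(1-p))}\Big\rfloor,\qquad m=a\lfloor r/2\rfloor=\Theta(r\log r/p).$$
*For every estimator there is an instance, with equal classes and no adversary, on which $|T\triangle S|>m/2$ with probability $1-o(1)$.*

**Proof.** Note that $(1-p)^a\ge r^{-1/2}$ and $a=o(s)$. Fix a set $S_0$ of size $k-m$. Choose disjoint $a$-sets $U_1,\dots,U_{\lfloor r/2\rfloor}$ uniformly in $V\setminus S_0$. Let $U$ be their union, and let $S=S_0\cup U$. Put no edges inside $S_0$ or inside any $U_l$, and include every other pair independently with probability $p$. Given $S$ and $G_S$, the remaining edges are distributed as in Definition 1.

We first show that $G_S$ has a coloring with equal classes, with probability $1-o(1)$. Extend the sets $U_l$ in turn, each by $s-a$ unused vertices of $S_0$ that have no neighbor in it. At every step, at least $(r/2+1)(s-a)$ vertices are unused. Each qualifies independently with probability at least $r^{-1/2}$, so the expected number that qualify is at least $\sqrt2(s-a)$. A step therefore fails with probability $e^{-\Omega(s)}$. The rest of $S_0$ forms the remaining classes.

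Let $\mathcal E$ be the event that $|T\triangle S|\le m/2$. Choose $u\in U$ uniformly, say $u\in U_l$. Reveal $G$, the output $T$, the index $l$, and all the sets $U_{l'}\setminus\{u\}$. Let $K$ consist of the vertices outside $S\setminus\{u\}$ that have no neighbor in $U_l\setminus\{u\}$. Every choice of $u$ in $K$ gives $G$ the same likelihood, so $u$ is conditionally uniform on $K$. Also $|K|-1\sim\mathrm{Bin}(n-k,(1-p)^{a-1})$, which gives $\mathbb E[1/|K|]\le2\sqrt r/n$.

The set $T^*=T\setminus(S\setminus\{u\})$ is determined by what was revealed. On $\mathcal E$, it has at most $m/2+1$ elements, and $T$ contains at least half of $U$. Therefore
$$\tfrac12\mathbb P(\mathcal E)\le\mathbb P\big(u\in T^*,\ |T^*|\le m/2+1\big)\le\frac{(m+2)\sqrt r}n=O\Big(\frac{r^{3/2}\ln r}{np}\Big)=o(1).$$
Averaging over $(S,G_S)$ gives the required instance. ∎

We use the Planted Clique Hypothesis in complemented form. It states that for fixed $\gamma>0$, along any sequence with $N\to\infty$ and $m\le N^{1/2-\gamma}$, no polynomial-time test distinguishes $G(N,1/2)$, with error probability $o(1)$, from the same graph with a random $m$-set made independent.

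**Proposition 18.** *Fix $r\ge1$, $c,\eta>0$ and $\gamma\in(0,1/2)$. Let $p=1/2$, $c\sqrt n\le k\le n/2$ and $\beta\ge(1+\eta)pk/r$. Under the hypothesis, no polynomial-time algorithm has error at most $n^{1/2-\gamma}$ with probability $1-o(1)$ on all instances with equal classes. For $r\ge2$, the same holds with no adversary if the class sizes are unrestricted.*

**Proof.** Let $m=\lceil4n^{1/2-\gamma}\rceil$ and $N=n-k+m$. Given a graph $H$ on $N$ vertices, add a set $Y$ of $s-m$ isolated vertices. Also add an independent set $Y'$ of $k-s$ vertices, joining each of them to each vertex of $H$ independently with probability $1/2$.

Run the algorithm, and let $T'=T\cap V(H)$. Accept if $|T'|\ge3m/4$ and $H[T']$ has edge density at most $2/5$. If $H\sim G(N,1/2)$, a Chernoff bound and a union bound show that with probability $1-o(1)$ no such set exists. (So the test can safely try all values of the parameters.)

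Suppose $H$ has a planted independent set $U$ of size $m$. Take $S=U\cup Y\cup Y'$, with $U\cup Y$ as one class and $Y'$ split into $r-1$ further classes. Our graph is what the adversary obtains by deleting all edges between $W$ and $Y$. With probability $1-o(1)$, this takes at most $(1+\eta)s/2\le\beta$ deletions at every vertex of $W$.

Hence $|T'\triangle U|\le m/4$ with probability $1-o(1)$. Writing $w=|T'\setminus U|$, we get $|T'|\ge3m/4+2w\ge5w$. So $T'$ spans at most $w(|T'|-1)\le\frac25\binom{|T'|}2$ edges, and the test accepts. This contradicts the hypothesis, since $m\le N^{1/2-\gamma/2}$ for large $n$.

For the last claim, take $Y=\emptyset$ and $|Y'|=k-m$. ∎

**Proposition 19.** *Assume (8) and $\beta=k$. There is a distribution over instances with equal classes such that every estimator with $\mathbb E|T\cap S|\ge k/2$ has $\mathbb E|T\setminus S|=\Omega(r\log(np)/p)$.*

**Proof.** Let $G_S$ be complete $r$-partite, and let $a=\lfloor\ln(np)/(8p)\rfloor$, so that $(1-p)^a\ge(np)^{-1/4}$. Split $W$ into $ra$ blocks, each of size at least $\sqrt{np}/\ln(np)$. Build disjoint independent $a$-sets $U_1,\dots,U_r$ greedily, taking one vertex from each block. A block contains no suitable vertex with probability at most $\exp(-(np)^{1/4}/\ln(np))=n^{-\omega(1)}$.

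The adversary deletes the edges between $U_l$ and $S_l$. It then joins every vertex of $Z_l=S_l\cup U_l$ to every vertex outside $Z_l$. Finally, relabel the vertices uniformly at random.

Every permutation of $Z_l$ is an automorphism of $G$. So, given $G$ and $Z_1,\dots,Z_r$, the class $S_l$ is a uniform $s$-subset of $Z_l$. It follows that
$$\mathbb E|T\setminus S|\ge\frac as\,\mathbb E|T\cap S|-o(1)\ge\frac{ra}2-o(1).\qquad∎$$

## Appendix C. Recovering Planted Graphs of Bounded Clique Number

**Proof of Theorem 6.** We now use the axioms $y_i^2-y_i$ for $i\in V$, and $y_K$ for every $(r+1)$-clique $K$ of $G$. Maximize $\mu(\sum_iy_i)$ over pseudo-measures of degree $2r+2$ for these axioms with $\mu(1)=1$. Put $x_i=\mu(y_i)$, and return $T=\{i:x_i\ge1/2\}$.

Evaluation at $\mathbf 1_S$ is feasible, so $x(V)\ge k$. As in the proof of Theorem 8,
$$|T\triangle S|\le2\|x-\mathbf 1_S\|_1\le4x(W).$$
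It remains to bound $x(W)$. Assume the event of Lemma 12 with $q=r$, and set
$$\theta_j=C_0\big(\sqrt{np^{j-1}}+r\sqrt{\ln n}/p\big).$$
Let $z_j=\sum_{\mathbf u}\mu(y_{\mathbf u})\ge0$, where $\mathbf u$ ranges over the ordered $j$-cliques of $G_0[W]$. Then $z_0=1$, $z_1=x(W)$ and $z_{r+1}=0$.

Fix $0\le j<r$ and an ordered $j$-clique $\mathbf u$. Let $Z=Z(\mathbf u)$ be its common neighborhood in $G_0[W]$, and let $\mathbf y=(y_v)_{v\in Z}$. Then
$$\sum_{v,w\in Z}A_{vw}y_vy_w=p\big(t_Z^2-\mathbf y^{\mathsf T}(I+B_Z)\mathbf y\big)\succeq p\big(t_Z^2-\theta_jt_Z\big).$$
Multiply by $y_{\mathbf u}$, apply $\mu$, and sum over $\mathbf u$. With $M_j=\sum_{\mathbf u}\mu(y_{\mathbf u}t_{Z(\mathbf u)}^2)$, this gives
$$z_{j+2}\ge p\,(M_j-\theta_jz_{j+1}).$$
Moreover, $\sum_{\mathbf u}\mu\big(y_{\mathbf u}(t_{Z(\mathbf u)}-\xi)^2\big)\ge0$ for every real $\xi$, so $z_{j+1}^2\le z_jM_j$.

Let $J\le r$ be the least index with $z_{J+1}=0$, and put $\rho_j=z_{j+1}/z_j$ for $0\le j\le J$. The last two inequalities give $\rho_j\le\theta_j+\rho_{j+1}/p$ for $j<J$. Since $\rho_J=0$,
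$$x(W)=\rho_0\le\sum_{j=0}^{r-1}\frac{\theta_j}{p^j}=O\Big(\sqrt{n/p^r}+\frac{r\sqrt{\ln n}}{p^r}\Big)=O\big(\sqrt{n/p^r}\big).$$
The last two steps use $p\le1/2$ and $np^r\ge r^2\ln n$. ∎
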